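\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tG}{\mathsf{G}}
\newcommand{\tN}{\mathsf{N}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tS}{\mathsf{S}}

\title{The worst-case decay exponent of the delayed-feedback gain is one for channels with one symbol of input memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the benefit of feedback disappears as its delay $d$ grows, for finite-alphabet channels of the form $p(y_i|x_{i-1},x_i)$. An elementary argument bounds the gain over the capacity without feedback by a constant times $1/d$. We prove that this exponent cannot be improved. For every $\epsilon>0$ there is a fixed channel of this form, with rational transition probabilities and alphabets depending on $\epsilon$, whose gain is at least $d^{-1-\epsilon}$ for all large $d$. In particular, delayed-feedback upper bounds on capacity need not converge exponentially, even though the channel forgets its past after one step. The main idea is that maximizing the output entropy can force the encoder to retain private bits on infinitely many time scales at once. We also give a four-state indecomposable channel, not of finite input memory, whose capacity is exactly $\frac12+\frac1{2d}$ bits. For this channel and every $d\ge2$, the increments of the maximal directed information do not converge.
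\end{abstract}

\begin{IEEEkeywords}
Causal conditioning, delayed feedback, directed information, finite state channels, intersymbol interference.
\end{IEEEkeywords}

\section{Introduction}

Shannon \cite{Shannon} proved that feedback does not increase the capacity of a memoryless channel. For channels with memory it often does. The work of Massey \cite{Massey}, Kramer \cite{Kramer}, Tatikonda and Mitter \cite{TM}, and Permuter, Weissman and Goldsmith \cite{PWG} identifies the relevant quantity. When the output reaches the encoder with delay $d$, it is
\begin{equation}
C_n(d)=\frac1n\max_{p(x^n\|y^{n-d})}I(X^n\to Y^n).\label{eq:Cn}
\end{equation}
We write $C(d)$ for its limit and $C(\infty)$ for the capacity without feedback.

Naiss and Permuter \cite{NP} extended the Blahut--Arimoto algorithm to compute (\ref{eq:Cn}) for any delay. They proposed the increment $(n+1)C_{n+1}-nC_n$ as an estimator of the capacity, and used it to trace the capacity of the Ising channel over the delays $2,\dots,12$. Their curve decreases with the delay, and it raises the question addressed here: how fast does $C(d)-C(\infty)$ tend to zero?

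The question also matters for channels used without feedback. Yang, Kav\v{c}i\'c and Tatikonda \cite{YKT} computed delayed-feedback capacities by dynamic programming and used them as upper bounds on $C(\infty)$. Huleihel, Sabag, Permuter and Kostina \cite{HSPK} developed this approach further. They showed that the capacity of the trapdoor channel, which is $\log_2\frac{1+\sqrt5}2$ at $d=1$ \cite{PCVW}, drops to $\log_2\frac32$ at $d=2$. The number of channel states in these formulations is exponential in $d$, so their cost depends on the rate of convergence.

It is natural to expect the gain to decay as fast as the channel forgets its state. This holds for ergodic Markov channels whose state is independent of the input and known at the receiver. There, Viswanathan's formula \cite{Vis} depends on $d$ only through the $d$-step transition matrix, and the decay is exponential.

We show that this expectation fails even for channels $p(y_i|x_{i-1},x_i)$. For these channels the encoder always knows the state, and the noise is memoryless. Every such channel satisfies
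\[
C(d)-C(\infty)\le C(\infty)/d .
\]
This bound follows from a standard blocking argument, and we claim no novelty for it. Our main result, Theorem \ref{th:main}, is that for every $\epsilon>0$ there is one such channel, independent of $d$, with
\[
C(d)-C(\infty)\ge d^{-1-\epsilon}\qquad\text{for all large }d .
\]
The worst-case exponent over all finite alphabets is therefore exactly one. We know of no earlier lower bound slower than exponential for a fixed finite-alphabet channel with finite input memory.

Automata have been built into channels before, notably by Elkouss and P\'erez-Garc\'ia \cite{EP}. In their construction the channel state holds the information, which is not possible here. We use instead a linear circuit whose equations the encoder may violate, but whose violations can be read from the output statistics. The auxiliary tools are standard: one-time pads, parity secret sharing, and the Gibbs variational principle.

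Section \ref{sec:pre} fixes the notation and reduces the problem to entropy maximization with a reward. Section \ref{sec:desc} describes the channel, and Section \ref{sec:der} derives its feedback gain. Section \ref{sec:ex} gives a small indecomposable channel with a closed-form capacity for every delay, on which the increment estimator fails. Appendix \ref{app:f} constructs the local functions used in the channel, and Appendix \ref{app:up} proves the upper bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Directed information with delayed feedback}

All alphabets are finite. Information is measured in nats, except in Section \ref{sec:ex}. A \emph{sign} is an element of $\{-1,1\}$. We use the usual definitions
\[
p(x^n\|y^{n-d})=\prod_{i=1}^np(x_i|x^{i-1},y^{i-d}),\qquad
I(X^n\to Y^n)=H(Y^n)-\sum_{i=1}^nH(Y_i|X^i,Y^{i-1}).
\]
A channel has \emph{input memory} $m$ if $p(y^n\|x^n)=\prod_ip(y_i|x_{i-m}^i)$, where the letters before time $1$ are fixed.

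For such a channel, $C(d)=\lim_nC_n(d)$ exists and is the operational capacity. Indeed, blocks separated by $m$ fixed letters are independent uses of a memoryless channel whose inputs are feedback strategies. This gives both the limit and achievability, and the converse is Massey's \cite{Massey}; see also \cite{TM,PWG}.

\subsection{Entropy maximization with a reward}

The first lemma lets us design a channel by specifying an output law and a reward separately.

\begin{lemma}\label{lem:wrap}
Let $W(o|u_{t-m}^t)$ be a channel and let $\rho(u_{t-m}^t)\in[0,1]$, both with rational values. There is a rational channel with input memory $m$, whose input contains $U_t$ and whose output contains $O_t\sim W(\cdot|U_{t-m}^t)$, such that every encoder satisfies
\begin{equation}
I(X^n\to Y^n)\le\Phi_n\triangleq H(O^n)+\ln2\sum_{t=1}^n\E\,\rho(U_{t-m}^t).\label{eq:Phi}
\end{equation}
Every $p(u^n\|o^{n-d})$ extends to an encoder with delay $d$ that attains equality.
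\end{lemma}

\begin{IEEEproof}
Let the $N_t$ be independent and uniform on $\mathbb Z_M$. For a suitable $M$, we can generate $O_t$, and an event of probability $\rho(u_{t-m}^t)$, as functions of $(u_{t-m}^t,N_t)$. The input is $(U_t,K_t,B_t)$, where $K_t\in\mathbb Z_M$ and $B_t$ is a bit. The output is $(O_t,N_t+K_t,B_t')$. Here $B'_t=B_t$ if the event occurs, and otherwise $B'_t$ is a fresh fair bit.

Given the input, the output determines $N_t$. Hence
\[
H(Y_t|X^t,Y^{t-1})=\ln M+\big(1-\E\rho(U_{t-m}^t)\big)\ln2 .
\]
Also $H(Y^n)\le H(O^n)+n\ln(2M)$. Equality holds when the pairs $(K_t,B_t)$ are uniform and independent of everything else.
\end{IEEEproof}

We also use the Gibbs variational principle. For a real function $G$ on a finite set,
\begin{equation}
H(P)+\E_PG\le\ln\sum_z\exp G(z),\label{eq:gibbs}
\end{equation}
with equality when $P$ is proportional to $\exp G$.

\section{Description of the channel}\label{sec:desc}

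In this section we specify a pair $(W,\rho)$ with input memory $5$. It depends on an integer $q\ge6$.

\subsection{The source of the gain}

Suppose that the encoder holds a private uniform sign $b$, and that the channel outputs a noisy sign $V$ with mean $b/2$. Much later, the encoder sends a noiseless sign $\Theta$ and earns a small reward $\kappa b\Theta$. Without feedback, $\E b\Theta=2\E V\Theta$. Any reward then costs output entropy, and the net benefit is of order $\kappa^2$. An encoder that has seen $V$ can make $\Theta$ independent of $V$ and still earn $\kappa/2$. If this game is played once every $L$ steps, feedback with delay below $L$ gains about $\kappa/L$ per step.

We want to play the game on infinitely many scales $L$ at once. A finite state cannot check that the encoder keeps infinitely many private signs unchanged. We therefore let the encoder restate each sign at many \emph{slots}, and we build a circuit that rewards agreement between consecutive slots of the same scale.

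\subsection{Slots and the circuit}

We use the following constants, none of which depends on $q$:
\[
\mu=\tfrac16,\quad\lambda=\tfrac1{15},\quad\eta=\tfrac1{46},\quad
\delta=\tfrac12\mu\lambda,\quad c=\tfrac12\mu\eta\delta,\quad r=10^{-3}\eta c^6\ln2 .
\]

Each input letter contains a \emph{data symbol} $D_t$, which is delivered without noise. The data alphabet has $q$ distinguishable copies of each of the three plain symbols $(\;\cdot\;)$, and one copy of each of the three special symbols $\langle\;*\;\rangle$.

Fix the block length $n$. An interval $J\subseteq[1,n-1]$ of length $j\ge6$ is a \emph{slot of level} $j$ if its data reads
\[
(\;\cdot^{\,j-2}\;)\qquad\text{or}\qquad\langle\;*^{\,j-2}\;\rangle .
\]
A slot of the second kind is a \emph{marker}. Distinct slots are disjoint. Let $\chi_J$ be the indicator that $J$ is a slot.

A \emph{link} $(s,s')$ is the pair of first positions of two consecutive slots of the same level. A \emph{segment} is the sequence of links between two consecutive markers of the same level.

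A \emph{gate} is a pair $v=(\tau,J)$ of a type $\tau\in\{\tG,\tN,\tM,\tL,\tS\}$ and an interval $J=[s,e]\subseteq[1,n]$ of length $|v|=j\ge6$. For type $\tS$ we also allow $j=5$. A gate is a \emph{boundary gate} if $e=n$, and is \emph{inner} otherwise. Each gate has a variable $\xi_v$, and each position $s$ has a variable $\psi_s$. Each inner gate has an equation:
\begin{equation}
\begin{aligned}
\xi_{\tG,J}&=c\,\xi_{\tG,[s,e+1]}+\chi_J\,\xi_{\tN,J},\\
\xi_{\tN,J}&=\xi_{\tM,[s+1,e+1]},\\
\xi_{\tM,J}&=\chi_J\,\xi_{\tS,J}+(1-\chi_J)\big(\xi_{\tN,J}-\mu^j\xi_{\tL,J}\big),\\
\xi_{\tL,J}&=\xi_{\tN,J},\\
\xi_{\tS,J}&=\begin{cases}c\,\xi_{\tS,[s,e-1]},&j\ge6,\\ c^5\psi_s,&j=5.\end{cases}
\end{aligned}\label{eq:circuit}
\end{equation}
In words, an interval grows until it fits a slot. It then slides to the next slot of the same length, losing a factor $1-\mu^j$ per step, and there it shrinks.

The equations are not constraints on the input. For any values of the variables, the \emph{residual} $\beta_v$ is one half of the left side minus the right side of the equation of $v$.

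Draw an edge from each inner gate to every variable on the right side of its equation, weighted by the coefficient, and omit edges of weight zero. The resulting graph is acyclic. Let $\Gamma(v,w)$ be the sum, over all paths from $v$ to $w$, of the product of the weights, with $\Gamma(v,v)=1$. Repeated substitution gives
\begin{equation}
\xi_v=2\sum_{w\text{ inner}}\Gamma(v,w)\beta_w+\sum_{w\text{ boundary}}\Gamma(v,w)\xi_w+\sum_s\Gamma(v,\psi_s)\psi_s .\label{eq:solve}
\end{equation}
Conversely, (\ref{eq:solve}) produces gate variables with any prescribed residuals, boundary values and $\psi_s$. We call $R_s=(\tG,[s,s+5])$ the \emph{root} at $s$.

\subsection{Inputs, outputs and reward}

The channel contains two copies of the circuit, indexed by $i\in\{-1,1\}$. We omit this index when only one copy is discussed.

The residuals are tested by random \emph{queries}, which are the edges of a fixed directed graph with a base vertex. For each type $\tau$, the graph has a cycle of seven edges through the base, with a loop at the vertex reached after four edges. It also has one cycle of six edges through the base. The cycles share no other vertex, and there are $46=1/\eta$ edges in all.

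An \emph{excursion} is a walk from the base to its first return. For each type and each $j\ge6$ there is one excursion of length $j+1$, which we assign to the gates of that type and length. The six-edge cycle is assigned to the gates of length $5$.

\emph{Input.} The letter $u_t$ contains $D_t$ and two signs $b_t^-,b_t^+$, called \emph{spins}. The two spins must be equal unless $D_t=\langle$. For each copy of the circuit, $u_t$ also contains:
\begin{itemize}
\item two signs $\alpha_t,\alpha_t'$;
\item a \emph{tag}, consisting of a type, a bracket from $\{\,[\,,\bullet,\,]\,\}$, a sign, and a state of a fixed deterministic finite automaton that recognizes the slot words;
\item a sign $h_t(a)$, called a \emph{mask}, for each vertex $a$ of the query graph, with $h_t(\mathrm{base})=1$.
\end{itemize}
In copy $i$ we put
\[
\phi_t=\alpha_t\,\frac{3+ib_t^+}4,\qquad
\psi_t=\alpha'_t\,\frac{3+ib_t^-}4\cdot\begin{cases}1/4,&D_t=\langle,\\1,&\text{otherwise.}\end{cases}
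\]
The gate $(\tau,J)$ is \emph{written} if all tags on $J$ have type $\tau$, their brackets read $[\bullet\cdots\bullet]$, and their automaton states form the run of the automaton on the data in $J$. In that case $\xi_{\tau,J}$ is the sign in the first tag of $J$. Otherwise $\xi_{\tau,J}=0$. Thus every input sequence determines all the residuals.

\begin{lemma}\label{lem:factor}
There is a rational-valued function $f(\cdot\,,u_{t-5}^t)\in[-1,1]$ of a query and six input letters with the following property. If $Q_s,\dots,Q_{e+1}$ is the excursion of an inner gate $v=(\tau,[s,e])$, then for every input
\[
\prod_{t=s}^{e+1}f(Q_t,u_{t-5}^t)=\beta_v .
\]
\end{lemma}

The proof is in Appendix \ref{app:f}.

\emph{Output.} The letter $O_t$ contains $D_t$ and the following components, which are independent given the input.
\begin{itemize}
\item Two signs $\Theta_t,V_t$. If $D_t=\langle$, then $\Theta_t=b_t^-$ and $V_t$ has mean $b_t^+/2$. Otherwise they are independent and uniform.
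\item For each copy, a sign $Z_t$ with mean $\phi_t$.
\item For each copy, a uniform query $Q_t$ and an answer sign $A_t$. If $Q_t$ is an edge from $a$ to $a'$, then $A_t$ has mean $h_{t-1}(a)\,h_t(a')\,f(Q_t,u_{t-5}^t)$.
\end{itemize}
An inner gate $v=(\tau,[s,e])$ is \emph{open} if the queries on its \emph{window} $[s,e+1]$ form its excursion. This has probability $\eta^{|v|+1}$. Within one copy, the open gates have disjoint windows.

Let $\Pi_v$ be the product of the answers in the window of $v$. The masks cancel along an excursion. By Lemma \ref{lem:factor}, for a fixed input, $\Pi_v$ therefore has mean $\beta_v$ given that $v$ is open.

\emph{Reward.} We set
\[
\rho(u_s^{s+5})=\frac12+\frac r{\ln2}\sum_{i}\phi_s^{(i)}\xi^{(i)}_{R_s}.
\]
The pair $(W,\rho)$ is rational and does not depend on $n$ or $d$. Let $\mathcal W_q$ be the channel that Lemma \ref{lem:wrap} builds from it.

\section{Derivation of the feedback gain}\label{sec:der}

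Lemma \ref{lem:circ} collects the properties of the circuit. Lemma \ref{lem:id} rewrites the local reward as a function of the output plus couplings between distant slots. Lemma \ref{lem:conv} then bounds the directed information without feedback. Lemma \ref{lem:ach} constructs a feedback encoder that exceeds this bound by a sum over certain segments, and Lemma \ref{lem:count} estimates that sum. Theorem \ref{th:main} combines them. All $O(1)$ terms are bounded independently of $n$ and of the encoder.

\begin{lemma}\label{lem:circ}
For every data sequence the following hold.
\begin{itemize}
\item[(a)] No gate is reachable from two different roots.
\item[(b)] $\Gamma(R_s,\psi_{s'})=c^{2j-6}(1-\mu^j)^{s'-s-1}$ if $(s,s')$ is a link of level $j$. It is zero if $(s,s')$ is not a link.
\item[(c)] For every gate $v$, $\ \sum_w|\Gamma(v,w)|\,\delta^{|w|}+\sum_s|\Gamma(v,\psi_s)|\le\lambda^{|v|}/2$.
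\item[(d)] For every root, $\ \sum_w|\Gamma(R_s,w)|\,(\eta\delta)^{-|w|}\le c^{-6}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
From $R_s$ we reach the $\tG$-gates starting at $s$, with weight $c^{k-6}$ at length $k$. We reach further gates only if a slot $J$ starts at $s$. In that case we reach gates of types $\tN,\tM,\tL$ on the translates of $J$, up to the next slot of the same level or the boundary. At that slot we reach the $\tS$-gates starting at its first position, but not its $\tN$-gate. This proves (a). Each intermediate translate contributes a factor $1-\mu^j$, and shrinking contributes $c^{j-5}c^5$. This proves (b).

For (c), let $j=|v|$ and note that $c\le\delta$. For type $\tS$ the sum is at most $j\delta^j$. From a gate of type $\tN$, $\tM$ or $\tL$, the total absolute weight of gates of these three types is at most
\[
2+3\sum_{k\ge0}(1-\mu^j)^k=2+3\mu^{-j},
\]
and at most one chain of $\tS$-gates is entered. The sum is thus at most $(2+3\mu^{-j}+j)\delta^j\le4(\delta/\mu)^j$. For type $\tG$ it is at most $\sum_{k\ge j}5c^{k-j}(\delta/\mu)^k\le10(\delta/\mu)^j$. Finally, $10(\lambda/2)^j\le\lambda^j/2$ for $j\ge5$.

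The same count bounds the sum in (d) by
\[
\sum_{k\ge6}c^{k-6}(\eta\delta)^{-k}+\sup_{j\ge6}4c^{j-6}(\mu\eta\delta)^{-j}
=c^{-6}\Big(\sum_{k\ge6}(\mu/2)^k+\frac1{16}\Big)\le c^{-6}.
\]
\end{IEEEproof}

If an inner gate $v$ is reachable from $R_s$, we write $s(v)=s$ and set
\[
\ell_v=2r\,\Gamma(R_s,v)\,\eta^{-|v|-1}.
\]
For all other gates, $\ell_v=0$. These numbers depend only on the data. By Lemma \ref{lem:circ}(d),
\begin{equation}
\sum_{v:\,s(v)=s}|\ell_v|\,\delta^{-|v|}\le\frac1{500}\qquad\text{for every }s.\label{eq:small}
\end{equation}
Define a function $G$ of the output and a function $\Lambda$ of the input by
\[
G=\sum_i\ \sum_{v\text{ open in copy }i}\ell_v\,Z^{(i)}_{s(v)}\Pi^{(i)}_v,\qquad
\Lambda=r\sum_{\text{links }(s,s')}\Gamma(R_s,\psi_{s'})\sum_i\phi_s^{(i)}\psi_{s'}^{(i)} .
\]
Let $D$ and $Q$ denote all the data and all the queries, and let $\mathcal B$ denote the $6n$ output signs.

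\begin{lemma}\label{lem:id}
Let $K=2\ln46+\frac{13}2\ln2$. If the encoder uses no feedback other than the signs $V_t$, then
\begin{equation}
\Phi_n=nK+H(D)+\big[H(\mathcal B|D,Q)-6n\ln2\big]+\E G+\E\Lambda+O(1).\label{eq:id}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For such an encoder, $U^n$ is independent of the noise that generates the $Z_t$, $Q_t$ and $A_t$. Hence $H(D,Q)=H(D)+2n\ln46$, and
\[
\E[G|U^n]=\sum_i\sum_v\ell_v\,\eta^{|v|+1}\phi^{(i)}_{s(v)}\beta^{(i)}_v
=2r\sum_i\sum_s\phi_s^{(i)}\sum_{v\text{ inner}}\Gamma(R_s,v)\beta_v^{(i)}.
\]
Apply (\ref{eq:solve}) to $R_s$, multiply by $r\phi_s$, and sum over $s$ and $i$. We obtain
\[
r\sum_{s,i}\phi^{(i)}_s\xi^{(i)}_{R_s}=\E[G|U^n]+\Lambda+(\text{boundary terms}).
\]
There are at most five boundary gates of each length, so the boundary terms are $O(1)$ by Lemma \ref{lem:circ}(a) and (d). The rewards at the first five times are also $O(1)$. Substituting in (\ref{eq:Phi}) gives the claim.
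\end{IEEEproof}

Define the \emph{strength} of a link $(s,s')$ of level $j$ by
\begin{equation}
\kappa_{s,s'}=\frac r8\,c^{2j-6}(1-\mu^j)^{s'-s-1}\cdot\begin{cases}1/4,&\text{if a marker starts at }s',\\1,&\text{otherwise.}\end{cases}\label{eq:kappa}
\end{equation}
Since $\sum_i(3+ib)(3+ib')/16=(9+bb')/8$, we have
\begin{equation}
\Lambda\le\sum_{\text{links}}\kappa_{s,s'}\big(9+b_s^+b_{s'}^-\big),\label{eq:Lam}
\end{equation}
with equality if $\alpha'_{s'}=\alpha_s$ on every link in both copies.

For a segment $\Sigma$, let $\kappa_\Sigma$ be the least strength of its links. Put
\[
F(D)=2\sum_v\eta^{|v|+1}\ln\cosh\ell_v+10\sum_{\text{links}}\kappa_{s,s'}+\sum_\Sigma\big(\ln\cosh2\kappa_\Sigma-\kappa_\Sigma\big),
\qquad
\Psi_n=nK+\ln\sum_D\exp F(D).
\]

\begin{lemma}\label{lem:conv}
The channel $\mathcal W_q$ satisfies $nC_n(\infty)\le\Psi_n+O(1)$.
\end{lemma}

\begin{IEEEproof}
Consider a segment $\Sigma$ from a marker at $s$ to a marker at $s'$. The two spins agree at every intermediate slot. If $b_s^+\ne b_{s'}^-$, some link of $\Sigma$ therefore joins unequal spins. The links of $\Sigma$ thus contribute to (\ref{eq:Lam}) at most ten times their total strength, plus $\kappa_\Sigma(b_s^+b_{s'}^--1)$.

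Let $P_\Sigma=V_s\Theta_{s'}$. Without feedback, $\E[2P_\Sigma|U^n]=b_s^+b_{s'}^-$. Hence
\[
\E\Lambda\le\E\Big[10\sum_{\text{links}}\kappa_{s,s'}-\sum_\Sigma\kappa_\Sigma+\sum_\Sigma2\kappa_\Sigma P_\Sigma\Big].
\]
Given $(D,Q)$, apply (\ref{eq:gibbs}) to the function $G+\sum_\Sigma2\kappa_\Sigma P_\Sigma$ of $\mathcal B$. Under the uniform law on $\mathcal B$, the products appearing in this function are independent uniform signs, because each contains a sign that appears in no other. Therefore
\[
H(\mathcal B|D,Q)-6n\ln2+\E\Big[G+\sum_\Sigma2\kappa_\Sigma P_\Sigma\Big]
\le\E\Big[\sum_i\sum_{v\text{ open}}\ln\cosh\ell_v+\sum_\Sigma\ln\cosh2\kappa_\Sigma\Big].
\]
Averaging over the queries and using (\ref{eq:id}), we get $\Phi_n\le nK+H(D)+\E F(D)+O(1)$. A second application of (\ref{eq:gibbs}) completes the proof.
\end{IEEEproof}

Call a segment \emph{$d$-good} if its last link has strength $\kappa_\Sigma$ and starts at least $d$ positions after the segment starts. Let $\E_F$ denote expectation over data drawn with probability proportional to $\exp F(D)$.

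\begin{lemma}\label{lem:ach}
The channel $\mathcal W_q$ satisfies
\[
(n+1)C_{n+1}(d)\ge\Psi_n+\frac14\,\E_F\sum_{\Sigma\ d\text{-good}}\kappa_\Sigma-O(1).
\]
\end{lemma}

\begin{IEEEproof}
We use times $0,\dots,n$. The letter at time $0$ serves only to make the masks $h_0$ random. The encoder draws $D$ in advance, with probability proportional to $\exp F(D)$, and everything below is conditional on $D$.

\emph{Step 1: the spins.} The segments are treated independently. Let $\Sigma$ run from a marker at $s$ to a marker at $s'$. Write $\kappa=\kappa_\Sigma$, and draw $b=b_s^+$ uniformly.

If $\Sigma$ is not $d$-good, draw $b'=b_{s'}^-$ with conditional mean $2b\tanh2\kappa$. Give the spins of $\Sigma$ the value $b$ before a weakest link and the value $b'$ after it. Then $(V_s,\Theta_{s'})$ has law proportional to $\exp(2\kappa V_s\Theta_{s'})$, and
\begin{equation}
H(V_s,\Theta_{s'})-2\ln2+\kappa\,\E bb'=\ln\cosh2\kappa .\label{eq:plain}
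\end{equation}

If $\Sigma$ is $d$-good, give all its spins except $b'$ the value $b$, and choose $b'$ after seeing $V_s$. If $V_s\ne b$, let $b'=b$. If $V_s=b$, let $b'=b$ with probability $2/3$. Then $\Pr(\Theta_{s'}=V_s)=\frac34\cdot\frac23=\frac12$, so by symmetry $(V_s,\Theta_{s'})$ is uniform. Also $\E bb'=\frac14+\frac34\cdot\frac13=\frac12$. Hence
\begin{equation}
H(V_s,\Theta_{s'})-2\ln2+\kappa\,\E bb'=\frac\kappa2\ge\ln\cosh2\kappa+\frac\kappa4 .\label{eq:good}
\end{equation}

The remaining spins are equal across each remaining link, and are otherwise independent and uniform. The signs $V_t,\Theta_t$ not considered above are then independent and uniform. In each copy, let the $\alpha_t$ be independent and uniform. Set $\alpha'_{s'}=\alpha_s$ on every link, and $\alpha'_t=1$ elsewhere, so that equality holds in (\ref{eq:Lam}).

In Steps 2--4 we condition on the spins and on all the $V_t,\Theta_t$, and we treat the two copies independently.

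\emph{Step 2: the target residuals.} Fix a root $R_s$. Let $\nu_+$ and $\nu_-$ be the product laws on signs $(\zeta_v)_{s(v)=s}$ with means $\pm\delta^{-|v|}\tanh\ell_v$. By (\ref{eq:small}) these laws exist, and their ratio lies in $[1/3,3]$. Since $|\phi_s|\in\{\frac12,1\}$,
\[
\nu=\frac12\Big(1+\frac1{\phi_s}\Big)\nu_++\frac12\Big(1-\frac1{\phi_s}\Big)\nu_-
\]
is a probability law. Draw $\zeta$ from $\nu$, independently for different roots. Averaging over the uniform sign of $\phi_s$ gives
\begin{equation}
\Pr(Z_s=z,\zeta)=\E\Big[\frac{1+z\phi_s}2\,\nu(\zeta)\Big]=\frac12\nu_z(\zeta),\label{eq:inv}
\end{equation}
whichever value $|\phi_s|$ has. Put $\beta_v^*=\delta^{|v|}\zeta_v$ for inner gates reachable from a root, and $\beta_v^*=0$ for the other inner gates.

\emph{Step 3: the tags.} Let $(\sigma_v)$ be the gate variables given by (\ref{eq:solve}) for the residuals $\beta^*$, zero boundary values, and the actual $\psi_s$. By Lemma \ref{lem:circ}(c), $|\sigma_v|\le\lambda^{|v|}$. Draw independent signs $\varepsilon_v$ with means $\sigma_v\lambda^{-|v|}$.

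Independently, draw the type and bracket at each position uniformly from the $15=1/\lambda$ possibilities. Fill in the automaton states by restarting the automaton at every opening bracket. If the gate $v$ is now written, put $\varepsilon_v$ in its first tag. Written gates are disjoint, so no conflict arises.

A gate $v$ is written with probability $\lambda^{|v|}$. Given $\alpha$ and $\zeta$, we thus have $\E\xi_v=\sigma_v$ and $\E\beta_v=\beta_v^*$. Moreover, $\beta_v$ depends only on the types, brackets and signs $\varepsilon_w$ inside the window of $v$. Open gates have disjoint windows. Given $(Q,\alpha,\zeta,Z)$, their products $\Pi_v$ are therefore independent, with means $\beta_v^*$.

Combining this with (\ref{eq:inv}), the $Z_t$ are independent and uniform. Given $(Q,Z)$, the $\Pi_v$ of the open gates are independent with means $Z_{s(v)}\tanh\ell_v$, interpreted as zero when $v$ has no root.

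\emph{Step 4: the masks.} Draw all non-base masks independently and uniformly. The mask $h_t(a)$ multiplies $A_t$ if $Q_t$ ends at $a$, and multiplies $A_{t+1}$ if $Q_{t+1}$ starts at $a$. A product of answers is thus free of masks only when it ranges over a union of windows of open gates. Consequently, the answers are uniform among all vectors having the given products $\Pi_v$.

It follows that, given $(D,Q)$, the signs $Z_t,A_t$ of the two copies have law proportional to $\exp G$. This law does not depend on the spins or on the $V_t,\Theta_t$.

\emph{Step 5: causality and value.} Feedback is used only to choose $b_{s'}^-$ at the end of a $d$-good segment. This spin affects the letter at $s'$, and the signs $\varepsilon_v$ of gates that have a path to $\psi_{s'}$. Every such gate starts at or after the start of the last link of the segment. By that time $V_s$ has arrived, so the encoder has delay $d$.

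We now evaluate (\ref{eq:id}). By the equality case of (\ref{eq:gibbs}), the signs $Z_t,A_t$ and the term $\E G$ together contribute the expectation of the first term of $F$. By (\ref{eq:plain}) and (\ref{eq:good}), the signs $V_t,\Theta_t$ and the term $\E\Lambda$ contribute at least the other two terms, plus $\kappa_\Sigma/4$ for each $d$-good segment. Finally, $nK+H(D)+\E_FF=\Psi_n$. The claim follows from Lemma \ref{lem:wrap}.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
For all sufficiently large $d$, with $j=\lceil\log_qd\rceil$,
\[
\liminf_{n\to\infty}\frac1n\,\E_F\sum_{\Sigma\ d\text{-good}}\kappa_\Sigma\ \ge\ \frac r{128}\Big(\frac{c^2}{4q}\Big)^j .
\]
\end{lemma}

\begin{IEEEproof}
Group the first sum in $F$ by roots. By (\ref{eq:small}) and (\ref{eq:kappa}), each root, link and segment contributes at most $10^{-5}$ to $F$ in absolute value. Changing one data symbol deletes at most one slot and creates at most one. Each such operation affects at most two roots, three links and three segments. Hence $F$ changes by less than $0.01$.

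Given any set of other symbols, each value of $D_t$ therefore has probability within a factor $\exp(0.01)$ of $1/(3q+3)$. An interval of length $j$, given any data outside it, is thus a plain slot with probability at least $4^{-j}$. It is a marker with probability between $(4q)^{-j}$ and $(2q)^{-j}$.

Let $T=(5q)^j$ and $s<n-T$. Condition on a marker of level $j$ starting at $s$, and consider three events:
\begin{itemize}
\item[(i)] no marker of level $j$ starts in $(s,s+2d]$;
\item[(ii)] the interval $[s+j,s+T]$ contains a marker of level $j$;
\item[(iii)] every subinterval of $[s+j,s+T]$ of length $5^j$ contains a slot of level $j$.
\end{itemize}
By a union bound for (i), and by examining disjoint intervals of length $j$ for (ii) and (iii), their failure probabilities are at most
\[
2d(2q)^{-j},\qquad\big(1-(4q)^{-j}\big)^{T/j-2},\qquad T\big(1-4^{-j}\big)^{5^j/j-1}.
\]
All three tend to zero as $d\to\infty$. For large $d$, the events therefore hold together with probability at least $1/2$.

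When they hold, a segment $\Sigma$ starts at $s$, and each of its links has length at most $2\cdot5^j$. For large $d$, the factor $(1-\mu^j)^{s'-s-1}$ in (\ref{eq:kappa}) is then at least $1/2$ on every link of $\Sigma$. The last link carries the extra factor $1/4$, so it is the weakest, and $\kappa_\Sigma\ge rc^{2j}/64$. It starts after $s+2d-2\cdot5^j$. This is at least $s+d$ for large $d$, since $d>q^{j-1}$ and $q\ge6$. Thus $\Sigma$ is $d$-good.

Each $s<n-T$ therefore contributes at least $\frac12(4q)^{-j}\cdot rc^{2j}/64$ to the expectation.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $\epsilon>0$ there is a channel $p(y_i|x_{i-1},x_i)$, with finite alphabets and rational transition probabilities, such that
\[
C(d)-C(\infty)\ge d^{-1-\epsilon}
\]
for all sufficiently large $d$.
\end{theorem}

\begin{IEEEproof}
We have $c=1/99360$, so $\ln(4/c^2)<25$. Since $j\le1+\log_qd$, Lemmas \ref{lem:conv}--\ref{lem:count} show that, for $\mathcal W_q$ and all large $d$,
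\[
C(d)-C(\infty)\ge\frac r{512}\Big(\frac{c^2}{4q}\Big)^{1+\log_qd}\ge\frac{rc^2}{2048\,q}\;d^{-1-25/\ln q}.
\]
Choose $q\ge6$ with $25/\ln q<\epsilon$, and group every five consecutive uses of $\mathcal W_q$ into one. The new channel has input memory one, and its capacity without feedback is five times that of $\mathcal W_q$. With delay $d$ it can run any encoder for $\mathcal W_q$ with delay $5d$, and the directed information is unchanged. The strict inequality in the exponent absorbs the constants.
\end{IEEEproof}

The exponent in Theorem \ref{th:main} is the best possible, as the following bound shows. Its proof is in Appendix \ref{app:up}.

\begin{theorem}\label{th:up}
Every channel with input memory one satisfies $C(d)\le(1+1/d)\,C(\infty)$ for all $d\ge1$.
\end{theorem}

Theorem \ref{th:main} also limits the dual upper bounds on $C(\infty)$ that use a Markov test distribution $\omega(y_i|y_{i-k}^{i-1})$ of order $k$ \cite{VA,Tha}. Such a bound is the largest long-run average, over input sequences, of
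\[
g(x_{i-k-1}^i)=\E\left[\ln\frac{p(Y_i|x_{i-1},x_i)}{\omega(Y_i|Y_{i-k}^{i-1})}\;\middle|\;x_{i-k-1}^i\right].
\]
With delay $k+1$, the inputs $X^i$ are independent of the noise at times $i-k,\dots,i$. Hence $I(X^i;Y_i|Y^{i-1})\le\E g(X_{i-k-1}^i)$, and the dual bound is at least $C(k+1)$. On the channel of Theorem \ref{th:main}, every such bound therefore exceeds the capacity by at least $(k+1)^{-1-\epsilon}$ once $k$ is large.

\section{An indecomposable channel with a closed-form capacity}\label{sec:ex}

If we require only that the channel be indecomposable in Gallager's sense \cite{Gal}, a gain of exact order $1/d$ occurs in a small example. It rests on the fact, which goes back to Kaijser \cite{Kai}, that a state may mix quickly while its conditional law given the outputs does not forget. In this section information is measured in bits.

The state is a pair of bits $S_t=(S_t^0,S_t^1)$, and $S_0$ is fixed. The input is $(a_t,w_t)$, where $a_t\in\{0,1,\mathrm{wait}\}$ and $w_t$ is a bit. We call an input with $a_t\in\{0,1\}$ a \emph{read}. At each time the channel draws a uniform $S_t$ and two fair bits $J_t,E_t$, all independent. It outputs the four bits
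\[
Y_t=\begin{cases}
\big(S_{t-1}\oplus S_t,\ J_t,\ w_t\oplus J_tE_t\big),&a_t=\mathrm{wait},\\
\big(S_t^{J_t},\ E_t,\ J_t,\ w_t\oplus S_{t-1}^{a_t}\big),&a_t\in\{0,1\}.
\end{cases}
\]
The states are independent and uniform for every input sequence, so the channel is indecomposable.

\begin{theorem}\label{th:ex}
For this channel $nC_n(d)=\frac n2+\frac12\lceil n/d\rceil$. Its capacity is $\frac12+\frac1{2d}$ with delay $d$, and $\frac12$ without feedback.
\end{theorem}

\begin{IEEEproof}
We have $H(Y^n)\le4n$, with equality when the $w_t$ are independent and uniform. Condition on $(X^t,Y^{t-1})$. The first three bits of $Y_t$ are uniform and independent of $S_{t-1}$. Up to the first read, $S_{t-1}$ is known. If the last read before $t$ was at time $t'$, then coordinate $J_{t'}$ of $S_{t-1}$ is known and the other coordinate is uniform.

The conditional entropy of $Y_t$ therefore falls short of $4$ by $1/2$ for a wait, by $1$ for the first read, and by the indicator of $a_t=J_{t'}$ for a later read.

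If $t-t'<d$, then $X^t$ is independent of $J_{t'}$, so such a read yields $1/2$ on average. There are at most $\lceil n/d\rceil$ other reads, which gives the upper bound. Reading at times $1,1+d,1+2d,\dots$ with $a_t=J_{t-d}$ attains it. The case without feedback is the case $d\ge n$.

Under this schedule, the receiver sees a noiseless bit at each read after the first, and a binary erasure channel with erasure probability $1/2$ at each wait. The limiting rates are therefore achievable, and Massey's converse \cite{Massey} completes the proof.
\end{IEEEproof}

For this channel, $(n+1)C_{n+1}(d)-nC_n(d)$ equals $1$ when $d$ divides $n$, and $1/2$ otherwise. For every $d\ge2$ it does not converge, and it is always at least $1/(2d)$ away from the capacity. Naiss and Permuter justify their estimator under the assumption that a certain limit exists \cite[Lemma 6]{NP}. The example shows that indecomposability cannot replace that assumption.

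\section{Conclusions}

For finite-alphabet channels with one symbol of input memory, the gain from feedback with delay $d$ is $O(1/d)$, and no larger exponent holds for all of them. Old feedback is useful here because it tells the encoder what the receiver has learned about the encoder's own private variables. The time for which such variables must be retained is not bounded by the memory of the channel.

Our alphabets grow as $\epsilon\to0$, and some transition probabilities are zero. It remains open whether a single channel with finite input memory has gain $d^{-1-o(1)}$, and what the worst-case exponent is for binary or strictly positive channels. The rate of decay for the trapdoor and Ising channels is also not determined here.

\appendices
\section{Proof of Lemma \ref{lem:factor}}\label{app:f}

For a gate of length $5$, the window has six positions. We let $f=\beta_v$ on the last edge of the six-edge cycle, and $f=1$ on the other five.

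Now fix a type $\tau$, and let $v=(\tau,[s,e])$ have length $j\ge6$. By (\ref{eq:circuit}), $\beta_v$ is a linear combination of variables $\xi_{\tau',J'}$. Each $J'$ starts at $s$ or $s+1$, and ends at $e-1$, $e$ or $e+1$. Terms of the same type $\tau'$ have the same starting position. The sum of the terms of type $\tau'$ can therefore be written as
\begin{equation}
L_{\tau'}(u_s^{s+3})\ \prod_{t=s+4}^{e-2}M_{\tau'}(u_{t-1},u_t)\ \ T_{\tau'}(u_{e-2}^{e+1}),\label{eq:prod}
\end{equation}
with factors that do not depend on $j$:
\begin{itemize}
\item $L_{\tau'}$ checks the tags from the start of $J'$ through $s+3$. It equals the sign of the first tag if they are correct, and zero otherwise.
\item $M_{\tau'}$ is the indicator that both tags have type $\tau'$, that the second bracket is $\bullet$, and that the automaton step is correct. When $(\tau,\tau')=(\tM,\tL)$, it is multiplied by $\mu$.
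\item $T_{\tau'}$ is zero unless the tag at $e-2$ has type $\tau'$. Otherwise it is the sum, over the terms of type $\tau'$, of the coefficient of the term in $\beta_v$ times the indicator that the remaining tags of $J'$ are correct. In these coefficients $\mu^j$ is replaced by $\mu^6$, since (\ref{eq:prod}) has $j-6$ middle factors.
\end{itemize}
A coefficient involves $\chi_J$ only when $J'=J$. If that gate is written, $\chi_J$ can be read from the automaton state at $e$. Thus $T_{\tau'}$ is a function of the four letters shown.

Each factor vanishes unless the tags that it shares with its neighboring factors have type $\tau'$. Products that mix different types are therefore zero, and
\[
\beta_v=\Big(\sum_{\tau'}L_{\tau'}\Big)\prod_{t=s+4}^{e-2}\Big(\sum_{\tau'}M_{\tau'}\Big)\Big(\sum_{\tau'}T_{\tau'}\Big).
\]
Each of these sums lies in $[-1,1]$. On the cycle of type $\tau$, we let $f$ be the first sum on the fourth edge, the second sum on the loop, the third sum on the last edge, and $1$ on the other edges. \hfill\IEEEQED

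\section{Proof of Theorem \ref{th:up}}\label{app:up}

Let $I_d=\max I(X_0^d;Y_1^d)$, where the maximum is over inputs without feedback. With delay $d$, the inputs $X_t^{t+d}$ use no output after time $t$. Given $Y^t$, they are thus sent without feedback, and
\[
\sum_{i=t+1}^{t+d}I(X^i;Y_i|Y^{i-1})=I(X_t^{t+d};Y_{t+1}^{t+d}|Y^t)\le I_d .
\]
Hence $C(d)\le I_d/d$. On the other hand, sending independent blocks of length $d+1$ and discarding the first output of each gives $C(\infty)\ge I_d/(d+1)$. \hfill\IEEEQED

\end{document}
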